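# Dimension-Free Error Bounds for Wald Statistics with Shrinkage Covariance Estimators in Stochastic Discrete Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose** - Martinoli, Seri and Tonati (2026) obtain confidence sets for the solutions of stochastic discrete optimization problems from Wald tests of the equality of $m$ means, based on $n$ simulations. They give upper bounds on the error of the chi-square approximation. We determine the order of this error for linear shrinkage estimators, up to an explicit remainder.

**Design/methodology/approach** - We combine Stein's method with leave-one-out identities. We assume that $m\ge7$ and that quadratic forms in a standardized observation satisfy dimension-free moment bounds.

**Findings** - For well-conditioned linear shrinkage with nonrandom coefficients, the null distribution is within $C(n^{-1/2}+\kappa/m)$ of an explicit scaled chi-square law. Here $\kappa$ measures the mismatch of the shrinkage target, and $C$ does not depend on $m$. For the Ledoit–Wolf estimator, with $m=O(n)$ and population eigenvalues bounded away from zero and infinity, this distance is $O(n^{-1/2})$. The distance from $\chi^2_{m-1}$ is then $O(\sqrt{m/n}+m^{3/2}/n)$, and both terms are attained. Under independent sampling it is $O(n^{-1/2}+\sqrt m/n)$.

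**Research limitations/implications** - The moment condition is stronger than those used in fixed dimension. We obtain no specific rate for nonlinear or constant-correlation shrinkage.

**Practical implications** - With chi-square critical values, the size of the Ledoit–Wolf test can tend to one once $m\gg n^{2/3}$. Under the conditions above, corrected critical values give size $\alpha+O(n^{-1/2})$, including when $m>n$.

**Originality/Value** - To our knowledge, this is the first Berry–Esseen bound of order $n^{-1/2}$ for such statistics whose constant is free of the dimension.

**Keywords:** Stochastic discrete optimization; Confidence set; Wald statistic; Shrinkage estimation; Berry–Esseen bound

## 1 Introduction

When a discrete optimization problem is solved by simulation, several alternatives may be statistically indistinguishable from the best one. Martinoli, Seri and Tonati (2026), henceforth MST, collect them in a Model Confidence Set (Hansen *et al.*, 2011). Their procedure repeatedly compares a Wald statistic with a quantile of $\chi^2_{m-1}$. Since the number $m$ of alternatives may exceed the sample size $n$, they estimate the covariance matrix by shrinkage.

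Their main result, Theorem 2, bounds the Kolmogorov distance between the statistic and $\chi^2_{m-1}$. A relative error $\lambda$ of the covariance estimator, measured in spectral norm, contributes a term $C_m\lambda|\ln\lambda|^{1/2}$. They derive the orders $m/\sqrt n$ for independent sampling and $m^{5/2}/\sqrt n$ for the estimator of Ledoit and Wolf (2004). These vanish only when $m=o(n^{1/2})$ and $m=o(n^{1/5})$, respectively.

Three strands of the literature bear on this problem. With known covariance, Götze and Zaitsev (2014) obtain the rate $1/n$ in fixed dimension at least five, and Zhilova (2026) gives bounds over ellipsoids with sharp dependence on the dimension.

With the sample covariance, Liu *et al.* (2026) prove the rate $n^{-1/2}$ under three moments, with a constant depending on the dimension. Pan and Zhou (2011) and Li, Pan and Zhou (2026) treat growing dimension for data matrices with independent and identically distributed entries. For symmetric entries, the latter paper gives a bound containing a term of order $m^{-1/8}$.

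With ridge regularization, Chen *et al.* (2011) and Li *et al.* (2020) prove normal limits when $m$ and $n$ are proportional, for Gaussian data or linear transforms of independent variables. Robinson and Latimer (2025) study nonlinear shrinkage in that regime.

We make two contributions. First, we prove a single bound that covers small, proportional and very large dimensions, with a constant free of $m$. It requires neither symmetry, nor a density, nor independent components. The approximating law is a scaled chi-square, as in Satterthwaite (1946). Comparing this law with $\chi^2_{m-1}$ turns the upper bound of MST into a two-sided one.

Second, we apply the bound to the estimators used by MST, allowing for the randomness of the Ledoit–Wolf coefficients. Under the conditions of Section 3, the distances from $\chi^2_{m-1}$ compare as follows.

| Estimator | MST | This paper | Sharp range of uniform validity |
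|---|---|---|---|
| Diagonal, independent sampling | $m/\sqrt n$ | $n^{-1/2}+\sqrt m/n$ | $m=o(n^2)$ |
| Ledoit–Wolf, well-conditioned $\Sigma$ | $m^{5/2}/\sqrt n$ | $\sqrt{m/n}+m^{3/2}/n$ | $m=o(n^{2/3})$ |

In the second case we also give critical values that are accurate to order $n^{-1/2}$ for $m=O(n)$.

Several of our tools are borrowed. The treatment of unbounded increments in Stein's method follows Shao and Zhang (2019) and Zhang (2022); see Döbler and Peccati (2018) for the gamma Stein equation. Measuring a remainder by its sensitivity to one observation goes back at least to Chen and Shao (2007). The resolvent identities and the fixed-point equation are standard in random matrix theory (Bai and Silverstein, 2010).

Sections 2 and 3 set out the notation and assumptions. Section 4 states the results and Section 5 discusses their scope. All proofs are in Section 6.

## 2 Notation

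We write $B'$ for the transpose of a matrix, and $\|B\|$, $\|B\|_F$, $\|B\|_*$ for its spectral, Frobenius and nuclear norms. The positive semidefinite order is $\preceq$, the Euclidean norm is $|\cdot|$, and the $L^p$ norm is $\|\cdot\|_p$. The Kolmogorov distance is
$$d_K(U,U^*)=\sup_t|\mathbb P(U\le t)-\mathbb P(U^*\le t)|.$$
Degrees of freedom need not be integers.

Positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the constants in the assumptions. They never depend on $m$ or $n$.

Let $X_1^*,\dots,X_n^*$ be an independent copy of the sample $X=(X_1,\dots,X_n)$. For a statistic $\eta$, let $\eta^{(j)}$ be its value when $X_j$ is replaced by $X_j^*$, and put
$$[\![\eta]\!]=\|\eta\|_2+\Big(\sum_{j=1}^n\mathbb E(\eta-\eta^{(j)})^2\Big)^{1/2}.$$

## 3 The Context

### 3.1 Definitions

The vector $X_j\in\mathbb R^m$ contains the simulated values of the alternatives in run $j$. Let $d=m-1$, and let $A$ be a $(d\times m)$-matrix whose kernel consists of the constant vectors. Given the sample mean $\widehat\mu$ and a covariance estimator $\widehat\Sigma$, the Wald statistic is
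$$W=n(A\widehat\mu)'(A\widehat\Sigma A')^{-1}(A\widehat\mu).$$
It does not depend on the choice of $A$, so we take $AA'=I$. Statistics are set to zero wherever their defining formula is undefined.

**A1** The $X_j$ are independent and identically distributed, with mean $\mu$ and covariance $\Sigma$. The null hypothesis $A\mu=0$ holds, and $\Omega=A\Sigma A'$ is nonsingular.

The vectors $Y_j=\Omega^{-1/2}AX_j$ are then centered and have identity covariance.

**A2** For each $p\ge2$ there is a constant $K_p$ such that, for all symmetric $B$,
$$\|Y_1'BY_1-\operatorname{tr}B\|_p\le K_p\|B\|_F .$$

Only finitely many $K_p$ enter the proofs. Condition A2 holds when $X_1$ is an affine function of any number of independent standardized variables whose moments of each order are uniformly bounded (Bai and Silverstein, 2010, Lemma B.26). This includes every simulation design of MST. It also holds when $Y_1$ satisfies a Poincaré inequality with a bounded constant.

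### 3.2 Estimation

Let $\widehat\Sigma_0$ be the sample covariance with divisor $n$, and put
$$S=n^{-1/2}\sum_jY_j,\qquad M=n^{-1}\sum_jY_jY_j',\qquad M_0=M-SS'/n.$$
Consider the estimator $a\widehat\Sigma_0+\Theta$, where $a$ and $\Theta$ are nonrandom. With $\Gamma=\Omega^{-1/2}A\Theta A'\Omega^{-1/2}$, its Wald statistic is
$$W^\circ=S'(aM_0+\Gamma)^{-1}S.$$
The next condition says that this estimator is well conditioned. In it, $K\ge1$ is arbitrary, and $c_0\in(0,1/2]$ is a constant depending only on $K_2$, fixed in Section 6.

**A3** We have $0\le a\le K\min\{1,n/d\}$ and $0\preceq\Gamma\preceq KI$. Moreover, either (a) $\Gamma\succeq I/K$, or (b) $a\ge1/K$ and $d\le c_0n$.

Let $\tau$ be the unique positive solution (see Lemma 11) of
$$\tau=\operatorname{tr}\bar G,\qquad \bar G=(akI+\Gamma)^{-1},\qquad k=\frac1{1+a\tau/n}.$$
Define
$$v=\frac{\operatorname{tr}\bar G^2}{1-a^2k^2\operatorname{tr}\bar G^2/n},\qquad \theta=\frac v\tau,\qquad \nu=\frac{\tau^2}v,\qquad \kappa=\Big\|\Gamma-\frac{\operatorname{tr}\Gamma}dI\Big\|_F.$$
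Thus $\theta\chi^2_\nu$ has mean $\tau$ and variance $2v$.

For the Ledoit–Wolf estimator only, we use the following condition, which implies A2.

**A4** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, the inequality in A2 holds for $\Sigma^{-1/2}(X_1-\mu)$, and $7\le m\le Kn$.

## 4 The Accuracy of the Confidence Sets

### 4.1 Error in Covariance Matrix Computation

The following theorem is our main result. Parts (ii) and (iii) apply to an arbitrary estimator, which may be compared with any convenient $W^\circ$.

**Theorem 1.** *Let $m\ge7$ and assume A1–A3.*

*(i) We have $d_K(W^\circ,\theta\chi^2_\nu)\le C(n^{-1/2}+\kappa/d)$.*

*(ii) Let $W$ and $\eta\ge0$ be any statistics such that $\mathbb P(|W-W^\circ|>\eta)\le\pi$. Then*
$$d_K(W,\theta\chi^2_\nu)\le r:=C\Big(\frac1{\sqrt n}+\frac\kappa d+\frac{[\![\eta]\!]}{\sqrt d}\Big)+\pi.$$

*(iii) In the setting of (ii), let $\mathcal B=|\tau-d|/\sqrt d+|\theta-1|$. Then*
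$$c\min\{1,\mathcal B\}-r\le d_K(W,\chi^2_d)\le C\min\{1,\mathcal B\}+r.$$

**Remark 2.** (i) A bound based on the spectral norm alone cannot give these rates. Suppose, as in Theorem 2 of MST, that $\|\Omega^{1/2}(A\widehat\Sigma A')^{-1/2}-I\|\le\lambda\le1/2$ outside an event of probability $\pi$. Outside that event, $W$ lies between $(1-\lambda)^2|S|^2$ and $(1+\lambda)^2|S|^2$. Lemma 10 therefore gives, under A1 alone,
$$d_K(W,\chi^2_d)\le d_K(|S|^2,\chi^2_d)+C\sqrt d\,\lambda+\pi.$$
This removes their logarithm. By the same lemma, the order $\min\{1,\sqrt d\lambda\}$ is attained by Gaussian data and $\widehat\Sigma=(1+\lambda)^{-2}\Sigma$. At the usual size $\lambda\asymp\sqrt{m/n}$, this approach stops at $m/\sqrt n$.

(ii) The term $\kappa/d$ vanishes if $A\Theta A'$ is proportional to $\Omega$. It is always $O(d^{-1/2})$, so the bound in Theorem 1(i) is $O(n^{-1/2})$ for every $m\ge n$.

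(iii) The order $n^{-1/2}$ cannot be improved uniformly in $m$. This is proved in Section 6.

### 4.2 The Case of Independent Sampling

Here $\widehat\Sigma$ is the diagonal matrix of sample variances. The next result places no restriction on the ratios of the population variances.

**Theorem 3.** *Let $m\ge7$ and assume A1. Suppose that the coordinates of $X_1$ are independent, with positive variances and uniformly bounded standardized moments of each order. Then*
$$d_K(W,\chi^2_d)\le C\Big(\frac1{\sqrt n}+\frac{\sqrt m}n\Big).$$
*For standard Gaussian coordinates and $m=n^2$, the distance does not tend to zero.*

### 4.3 The Case of Common Sampling

#### 4.3.1 The Sample Covariance

For $a=1$ and $\Gamma=0$ we find $\tau=d/(1-d/n)$ and $v=d/(1-d/n)^3$. Theorem 1 then gives the following result, whatever the spectrum of $\Sigma$.

**Corollary 4.** *Assume A1, A2 and $6\le d\le c_0n$, and let $\widehat\Sigma=\widehat\Sigma_0$. Then*
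$$d_K\big(W,(1-d/n)^{-2}\chi^2_{d(1-d/n)}\big)\le Cn^{-1/2}.$$
*Up to an additive $O(n^{-1/2})$, the distance $d_K(W,\chi^2_d)$ has exact order $\min\{1,m^{3/2}/n\}$.*

#### 4.3.2 Ledoit and Wolf (2004)

This estimator is $\widehat\Sigma=(1-\widehat\rho)\widehat\Sigma_0+\widehat\rho\,\widehat bI$, where $\widehat\rho=\min\{1,\widehat\beta^2/\widehat\delta^2\}$ and
$$\widehat b=\frac{\operatorname{tr}\widehat\Sigma_0}m,\qquad \widehat\delta^2=\frac{\|\widehat\Sigma_0-\widehat bI\|_F^2}m,\qquad \widehat\beta^2=\frac1{mn^2}\sum_j\|(X_j-\widehat\mu)(X_j-\widehat\mu)'-\widehat\Sigma_0\|_F^2.$$
With $\gamma=m/n$, the population counterparts are
$$b=\frac{\operatorname{tr}\Sigma}m,\qquad s^2=\frac{\|\Sigma-bI\|_F^2}m,\qquad \beta^2=\gamma b^2,\qquad \delta^2=s^2+\beta^2,\qquad \rho=\frac{\beta^2}{\delta^2}.$$
We compute $\tau,\theta,\nu$ from $a=1-\rho$ and $\Gamma=\rho b\,\Omega^{-1}$. For $s>0$, put
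$$J=1-\frac{b^2}{s^2}\Big(\frac{b\operatorname{tr}\Sigma^{-1}}m-1\Big).$$

**Theorem 5.** *Assume A1 and A4, and let $W$ use the Ledoit–Wolf estimator.*

*(i) We have $d_K(W,\theta\chi^2_\nu)\le Cn^{-1/2}$, and Theorem 1(iii) holds with $r=Cn^{-1/2}$.*

*(ii) We have $d_K(W,\chi^2_d)\le C(\sqrt{m/n}+m^{3/2}/n)$.*

*(iii) Suppose that $s\ge1/K$ and $m/n\to0$. Then*
$$\tau-d=Jm^2/n+O(m/n+m^3/n^2).$$
*If also $|J|\ge1/K$ and $m/n^{1/3}\to\infty$, then eventually $d_K(W,\chi^2_d)\asymp\min\{1,m^{3/2}/n\}$.*

*(iv) Let $e=m^{-1/2}(1,\dots,1)'$ and $\Sigma=I+(m/\sqrt n)ee'$. If $m\to\infty$ and $m=o(\sqrt n)$, then eventually $d_K(W,\chi^2_d)\asymp\sqrt{m/n}$.*

*(v) If $s\ge1/K$ and $m\ge n/K$, then $d_K(W,\chi^2_d)\ge c$ for all large $n$.*

**Remark 6.** Let $n^{2/3}\ll m\ll n$. By (i) and (iii), $W=d+(J+o(1))m^2/n+O_{\mathbb P}(\sqrt d)$ when $s\ge1/K$. If three quarters of the eigenvalues of $\Sigma$ equal $2/3$ and the rest equal $2$, then $J=1/4$ and the size of the chi-square test tends to one. If half equal $1/2$ and half equal $3/2$, then $J=-1/3$ and the size tends to zero.

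#### 4.3.3 Implementation of the Procedure

The distortion can be corrected from the data. For $l=1,2$, let
$$\widehat p_l=\operatorname{tr}\big[\big((A\widehat\Sigma A')^{-1}A\widehat\Sigma_0A'\big)^l\big],$$
and put
$$\widehat k=1-\frac{(1-\widehat\rho)\widehat p_1}n,\qquad \widehat\tau=\frac{\widehat p_1}{\widehat k},\qquad \widehat v=\frac{\widehat p_2-\widehat p_1^2/n}{\widehat k^4}.$$
Estimators of this form appear in Chen *et al.* (2011) and Li *et al.* (2020). Let $\widehat q$ be the $(1-\alpha)$-quantile of the scaled chi-square law with mean $\widehat\tau$ and variance $2\widehat v$.

**Theorem 7.** *In the setting of Theorem 5, for every $\alpha\in(0,1)$,*
$$|\mathbb P(W>\widehat q)-\alpha|\le C_\alpha n^{-1/2}.$$

The procedure of MST removes the alternative with the largest sample mean until the test no longer rejects. Let $\widehat{\mathcal M}$ be its output when the Ledoit–Wolf estimator and $\widehat q$ are recomputed at each step. Let $\mathcal M^\star$ be the set of alternatives with the smallest expectation.

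**Corollary 8.** *If the subvectors indexed by $\mathcal M^\star$ satisfy A1 and A4, then*
$$\mathbb P(\mathcal M^\star\subseteq\widehat{\mathcal M})\ge1-\alpha-C_\alpha n^{-1/2}-\mathbb P\Big(\max_{i\in\mathcal M^\star}\widehat\mu_i\ge\min_{i\notin\mathcal M^\star}\widehat\mu_i\Big).$$

## 5 Conclusions

Under our assumptions, the effect of linear shrinkage on the Wald statistic is described by two explicit numbers, $\tau$ and $\theta$, up to the remainder in Theorem 1. They show when chi-square critical values fail and how to replace them.

The results have limits. Condition A2 is stronger than the moment conditions of MST, Liu *et al.* (2026) and Li, Pan and Zhou (2026). The last of these also allows the sample covariance at ratios $m/n$ above our $c_0$. For fixed $m$ the error can be of order $1/n$ (Fujikoshi, 1997), which our remainder does not resolve. Condition A4 excludes a common factor whose eigenvalue grows with $m$, as in the simulations of MST, although Theorem 1 and Corollary 4 allow one. Finally, the last term in Corollary 8 is small only when the suboptimal alternatives are well separated from the optimal ones.

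## 6 Proofs

Put $\varepsilon=n^{-1/2}$, $\omega=a/n$ and $\iota=\min\{1,\varepsilon\sqrt d\}$. Condition A3 gives $\omega\lesssim1/\max\{n,d\}$, and hence the following inequalities, which we use throughout:
$$\omega\lesssim\varepsilon^2,\qquad \omega\sqrt d\lesssim\varepsilon,\qquad \omega d+\omega\sqrt{nd}\lesssim\iota.$$

We write $\xi=O_L(x)$ if $\|\xi\|_p\le C_px$ for every $p$, and $\xi=O_2(x)$ if this holds for $p=2$. The operator $\mathbb E_j$ integrates out $X_j$ alone. Suppose that $B$ is independent of $X_j$ and $\|B\|_F=O_L(x)$. Then A2 gives $|BY_j|=O_L(x)$ and, for square $B$, $Y_j'BY_j-\operatorname{tr}B=O_L(x)$.

We use three standard tools.

**(M)** Martingale differences in a Hilbert space satisfy $\|\sum\xi_j\|_p\le C_p(\sum\|\xi_j\|_p^2)^{1/2}$ for $p\ge2$ (Burkholder, 1988, with Minkowski's inequality). Consequently, if $\xi-\xi_j=O_L(x)$ for all $j$, with $\xi_j$ free of $X_j$, then $\xi-\mathbb E\xi=O_L(\sqrt nx)$. For real $\xi$, also $[\![\xi-\mathbb E\xi]\!]\lesssim\sqrt nx$. Applying the inequality twice gives $\sum_{j\ne l}h(X_j,X_l)=O_L(nx)$ for a kernel $h=O_L(x)$ centered in each argument.

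In particular, for $d\lesssim n$, nonrandom $B$ with $\|B\|\lesssim1$, and any nonrandom index set $\mathcal I$,
$$\Big|n^{-3/2}\sum_{j,l\in\mathcal I}(Y_jY_j'-I)BY_l\Big|=O_L(\varepsilon d).\tag{1}$$
Indeed, the off-diagonal terms sum to $O_L(nd)$. A diagonal term equals $(Y_j'BY_j-\operatorname{tr}B)Y_j+((\operatorname{tr}B)I-B)Y_j$, and these two parts sum to $O_L(nd)$ and $O_L(d\sqrt{nd})$.

**(L)** If $\varphi_{jl}$ is free of $X_l$ for $l\ne j$, then
$$\Big\|\sum_j(\varphi_j-\mathbb E_j\varphi_j)\Big\|_2\le\sqrt n\max_j\|\varphi_j\|_2+n\max_{j\ne l}\|\varphi_j-\varphi_{jl}\|_2.$$
To see this, put $\psi_j=\varphi_j-\mathbb E_j\varphi_j$. Then $\mathbb E\psi_j\psi_l=\mathbb E(\psi_j-\mathbb E_l\psi_j)(\psi_l-\mathbb E_j\psi_l)$, and $\|\psi_j-\mathbb E_l\psi_j\|_2\le\|\varphi_j-\varphi_{jl}\|_2$.

**(P)** Call $\xi$ *tame of order $x$* if $\xi^2\le P$ outside an event of probability $O(\varepsilon)$, where $P=O_L(x^2)$ is a nonnegative polynomial of bounded degree in the data. Orders add under sums and multiply under products.

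The Hoeffding decomposition gives $\sum_j\mathbb E(P-P^{(j)})^2\le2\deg(P)\operatorname{Var}P$. Outside the exceptional event, a tame variable is therefore bounded by $\eta=x+P/x$, which satisfies $[\![\eta]\!]\lesssim x$.

### 6.1 Auxiliary Results

Let $F$ be the distribution function of $\chi^2_\nu$, with $\nu\ge1$, and set
$$f_-(x)=\tfrac12\int_0^1y^{\nu/2-1}e^{x(1-y)/2}\,dy,\qquad f_+(x)=\tfrac12\int_1^\infty y^{\nu/2-1}e^{x(1-y)/2}\,dy.$$
For $x>0$ these equal $F/(2xF')$ and $(1-F)/(2xF')$, so $2xf_\mp'+(\nu-x)f_\mp=\pm1$. For $f_-$ the identity extends to $\mathbb R$ by analyticity. Both functions are convex, $f_-$ increases and $f_+$ decreases.

Given $t>0$, let $f=(1-F(t))f_-$ on $(-\infty,t]$ and $f=F(t)f_+$ on $(t,\infty)$. This function is continuous and, with $f'$ its left derivative, satisfies
$$2xf'(x)+(\nu-x)f(x)=1\{x\le t\}-F(t).\tag{2}$$
By monotonicity and Stirling's formula,
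$$0\le f\le\max\{f_-(\nu),f_+(\nu)\}\le\frac1{2\nu F'(\nu)}\lesssim\nu^{-1/2}.$$

The derivative $f'$ is positive and increasing up to $t$. It drops there by $1/(2t)$ and then increases to zero. The same jump relation, with $x$ in place of $t$, shows that $|f'(x)|\le F(x)|f_+'(x)|\le1/(2x)$ for $x>t$. Hence the total variation $g(x)$ of $f'$ on $[x,\infty)$ is nonincreasing, and
$$|f'(x)|\le g(x)\le1/\max\{x,t\}.\tag{3}$$

**Lemma 9.** *Let $Z$ be a square-integrable statistic and $\Delta_j=Z-Z^{(j)}$. Let $D_j$ be a square-integrable function of $(X,X_j^*)$ that changes sign when $X_j$ and $X_j^*$ are interchanged. For $\theta>0$ and $\nu\ge11/2$, put*
$$R_1=Z-\theta\nu-\sum_j\mathbb E(D_j\mid X),\qquad R_2=\tfrac12\sum_j\mathbb E(D_j\Delta_j\mid X)-2\theta Z,\qquad R_3=\sum_j\mathbb E(|D_j|\Delta_j\mid X).$$
*Then, with an absolute constant,*
$$d_K(Z,\theta\chi^2_\nu)\le C\Big(\frac{\|R_1\|_1}{\theta\sqrt\nu}+\frac{\|R_2\|_{5/3}+\|R_3\|_{5/3}}{\theta^2\nu}\Big).$$

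*Proof.* By scaling, take $\theta=1$. Denote the distance by $\ell$ and the expression in parentheses by $L$. We may assume that $\ell>0$.

Antisymmetry gives $\mathbb ED_jf(Z)=\frac12\mathbb ED_j(f(Z)-f(Z^{(j)}))$. By (2),
$$\mathbb P(Z\le t)-F(t)=-\mathbb ER_1f(Z)-\mathbb ER_2f'(Z)-\frac12\sum_j\mathbb ED_j\int_{Z^{(j)}}^Z(f'(y)-f'(Z))\,dy.$$
The integral has modulus at most $\Delta_j(g(Z^{(j)})-g(Z))$. By exchangeability, the last term then has modulus at most $|\mathbb ER_3g(Z)|$. Using (3),
$$|\mathbb P(Z\le t)-F(t)|\le C\nu^{-1/2}\|R_1\|_1+(\|R_2\|_{5/3}+\|R_3\|_{5/3})\,\|1/\max\{Z,t\}\|_{5/2}.$$

For $\nu\ge11/2$ we have $\mathbb E(\chi^2_\nu)^{-5/2}\le C_1\nu^{-5/2}$. Integration by parts then gives
$$\mathbb E\max\{Z,t\}^{-5/2}\le C_1\nu^{-5/2}+\ell t^{-5/2}.$$
Choose $t_0$ with $C_1(t_0/\nu)^{5/2}=\ell/2$. For $t\ge t_0$ the discrepancy is at most $CL$. Markov's inequality gives $F(t_0)\le\ell/2$, so for $t<t_0$ both distribution functions lie in $[0,\ell/2+CL]$. Therefore $\ell\le\ell/2+CL$. QED

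**Lemma 10.** *For real $d\ge1$ and $\theta,\nu>0$, with absolute constants,*
$$d_K(\theta\chi^2_\nu,\chi^2_d)\asymp\min\{1,\mathcal B\},\qquad \mathcal B=|\theta\nu-d|/\sqrt d+|\theta-1|.$$

*Proof.* Let $U\sim\theta\chi^2_\nu$, $U_0\sim\chi^2_d$ and $\tau=\theta\nu$. For bounded Lipschitz $h$,
$$\mathbb E(U-\tau)h(U)=2\theta\,\mathbb EUh'(U).$$
Apply this to the solution $f$ of (2) for $\chi^2_d$. We get
$$\mathbb P(U\le t)-\mathbb P(U_0\le t)=(d-\tau)\mathbb Ef(U)+2(1-\theta)\mathbb EUf'(U),$$
and the upper bound follows.

For the lower bound, fix a nonzero smooth $h\ge0$ supported in $[0,1]$. For $l=0,2$, put
$$h_l(x)=h\big((x-d)/\sqrt d-l\big),\qquad \phi_l(x)=(x-\tau)h_l(x)-2\theta xh_l'(x).$$
Then $\mathbb E\phi_l(U)=0$, whereas, for some $y_l\in[l,l+1]$,
$$\mathbb E\phi_l(U_0)=\sqrt d\;\mathbb Eh_l(U_0)\Big(\frac{d-\tau}{\sqrt d}+(1-\theta)y_l\Big).$$
Here $\mathbb Eh_l(U_0)\ge c$, and $\phi_l$ has total variation $O(\sqrt d(1+\mathcal B))$. Both expressions in parentheses are therefore $O((1+\mathcal B)d_K(U,U_0))$. Since $y_2-y_0\ge1$, so is $\mathcal B$. QED

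**Lemma 11.** *Under A3, the function $\Phi(t)=\operatorname{tr}(aI/(1+\omega t)+\Gamma)^{-1}$ has a unique positive fixed point $\tau$. Moreover, $\tau\asymp v\asymp\nu\asymp d$, and $k$, $\theta$ and all eigenvalues of $\bar G$ are of order one. For $t\asymp d$,*
$$|t-\tau|\lesssim|\Phi(t)-t|.$$

*Proof.* We have $d/(2K)\le\Phi(t)\le Kd+t/2$. If $\gamma_i$ are the eigenvalues of $\Gamma$, then
$$\Phi(t)/t=\sum_i\big(at/(1+\omega t)+\gamma_it\big)^{-1}.$$
The derivative of $\ln(\Phi(t)/t)$ with respect to $\ln t$ is thus at most $-1/(1+\omega t)$. This proves existence, uniqueness, $\tau\asymp d$ and the last assertion. The claims on $k$ and $\bar G$ follow from A3.

Finally, $ak\bar G\preceq I$, so the denominator of $v$ lies between $1-ak\tau/n=k$ and $1$. QED

### 6.2 Proof of the Main Result

*Proof of Theorem 1.* It suffices to prove (ii). Part (i) is a special case, and (iii) follows from Lemma 10.

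**Step 1: reductions.** Put $\theta_0=(a+\operatorname{tr}\Gamma/d)^{-1}\asymp1$. Since $ak=a+O(d/n)$,
$$\|\bar G-\theta_0I\|_F\lesssim\kappa+d^{3/2}/n,\qquad 0\le v-\operatorname{tr}\bar G^2\lesssim d^2/n.$$
Consequently,
$$|\theta-\theta_0|+|\tau/d-\theta_0|+|\nu/d-1|\lesssim\kappa/\sqrt d+d/n.\tag{4}$$
If $\nu<11/2$, then $d$ is bounded and $|\nu/d-1|\ge1/12$. By (4), $\varepsilon+\kappa/d\ge c$, and the theorem is trivial. We therefore assume that $\nu\ge11/2$.

In case A3(b) we need the following bound of Oliveira (2016, Theorem 1.1). Let $P_1,\dots,P_L\in\mathbb R^d$ be independent and identically distributed, with $\mathbb EP_1P_1'=I$ and $\mathbb E(w'P_1)^4\le h^2|w|^4$ for all $w$. Then, with probability at least $1-x$,
$$\lambda_{\min}\Big(L^{-1}\sum_lP_lP_l'\Big)\ge1-9h\sqrt{(d+2\ln(2/x))/L}.$$

Apply this to the differences $(Y_i-Y_j)/\sqrt2$ over $L\ge n/4$ disjoint pairs taken from any given $n-2$ observations. The resulting matrix $\sum_lP_lP_l'$ is dominated by the scatter matrix of those observations about any center. For sufficiently small $c_0$, that scatter matrix therefore dominates $nI/8$ with probability at least $1-2e^{-cn}$. In particular, $M_0\succeq I/8$ with this probability.

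In case A3(b), now replace $\Gamma$ by $\Gamma+n^{-2}I$. On the event just described, $W^\circ$ changes by at most $Cn^{-2}|S|^2$, which can be added to $\eta$. By Lemma 11, $\tau$ and $v$ change by $O(d/n^2)$, which is negligible by Lemma 10. It is thus enough to treat the modified $\Gamma$.

Define
$$G=(aM+\Gamma)^{-1},\qquad V=GS,\qquad Q=S'V.$$
Subscripts $j$ or $jl$ on $M,S,G,V,Q$ mean that the corresponding $Y$'s are replaced by zero. In both cases of A3, $\|G\|$, $\|G_j\|$ and $\|G_{jl}\|$ are now $O_L(1)$. In case (b), this is because they are bounded outside an exponentially unlikely event and never exceed $n^2$.

**Step 2: leave-one-out identities.** Put
$$z_j=G_jY_j,\quad r_j=Y_j'z_j,\quad u_j=Y_j'V_j,\quad k_j=\frac1{1+\omega r_j}\le1,\quad h_j=k_j(\varepsilon-\omega u_j).$$
The Sherman–Morrison formula gives
$$G=G_j-\omega k_jz_jz_j',\qquad GY_j=k_jz_j,\qquad V=V_j+h_jz_j,\tag{5}$$
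$$Q-Q_j=k_j(2\varepsilon u_j-\omega u_j^2+\varepsilon^2r_j),\qquad Q=\sum_jk_j(\varepsilon u_j+\varepsilon^2r_j).\tag{6}$$
The variables $|S|$, $|V|$, $|V_j|$, $|z_j|$, $u_j$ and $r_j-\operatorname{tr}G_j$ are $O_L(\sqrt d)$, and $h_j=O_L(\varepsilon)$. Therefore
$$\|G-G_j\|_*=O_L(\omega d),\qquad |V-V_j|=O_L(\varepsilon\sqrt d).\tag{7}$$
The same argument gives (7) for $G_j-G_{jl}$ and $V_j-V_{jl}$.

**Step 3: traces and the mean of $|V|^2$.** Let $B$ be nonrandom with $\|B\|\lesssim1$. By (5),
$$\operatorname{tr}BG=\operatorname{tr}BG_j-\frac{\omega\operatorname{tr}G_jBG_j}{1+\omega\operatorname{tr}G_j}+O_L(\omega\sqrt d).$$
Hence (M) gives $\operatorname{tr}BG-\mathbb E\operatorname{tr}BG=O_L(\iota)$.

Let $t=\mathbb E\operatorname{tr}G$. Then $t\asymp d$, the lower bound following from Jensen's inequality. Put $\tilde k=(1+\omega t)^{-1}$ and $\tilde G=(a\tilde kI+\Gamma)^{-1}$. Taylor's formula gives
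$$k_j-\tilde k=-\omega\tilde k^2(r_j-t)+O_L(\omega^2d),$$
so $k_j-\tilde k=O_L(\omega\sqrt d)$ and $\mathbb E_j(k_j-\tilde k)=O_L(\omega)$.

From $G-\tilde G=a\tilde G(\tilde kI-M)G$ we get
$$\operatorname{tr}B(G-\tilde G)=a\tilde k\operatorname{tr}B\tilde GG-\omega\sum_jk_jz_j'B\tilde GY_j.$$
The variable $z_j'B\tilde GY_j$ has conditional mean $\operatorname{tr}B\tilde GG_j=O_L(d)$, and differs from it by $O_L(\sqrt d)$. Thus
$$\mathbb E\,k_jz_j'B\tilde GY_j=\tilde k\,\mathbb E\operatorname{tr}B\tilde GG+O(\omega d),$$
and so $\mathbb E\operatorname{tr}B(G-\tilde G)=O(\omega d)$.

For $B=I$ this says that $t-\Phi(t)=O(\omega d)$. Lemma 11 gives $t-\tau=O(\omega d)$, whence $\|\tilde G-\bar G\|\lesssim\omega^2d$. We have proved that
$$\operatorname{tr}BG=\operatorname{tr}B\bar G+O_L(\iota),\qquad r_j-\tau=O_L(\sqrt d),\qquad k_j-k=O_L(\omega\sqrt d).\tag{8}$$
By (7), the first relation also holds for $G_j$.

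The same resolvent identity, now with $\bar G$, and (5) yield
$$\operatorname{tr}G^2=\operatorname{tr}G\bar G+ak\operatorname{tr}G^2\bar G-\omega\sum_j\big(k_jz_j'G_j\bar GY_j-\omega k_j^2|z_j|^2z_j'\bar GY_j\big).$$
By (7) and (8), each summand has expectation
$$k\,\mathbb E\operatorname{tr}G^2\bar G-\omega k^2\operatorname{tr}\bar G^2\;\mathbb E\operatorname{tr}G^2+O(\omega d^{3/2}).$$
It follows that
$$(1-a^2k^2\operatorname{tr}\bar G^2/n)\,\mathbb E\operatorname{tr}G^2=\operatorname{tr}\bar G^2+O(\varepsilon d),$$
and so $\mathbb E\operatorname{tr}G^2=v+O(\varepsilon d)$.

Next, write
$$|V|^2=\varepsilon\sum_jY_j'GV=\varepsilon\sum_j\big(k_jz_j'V_j+k_j^2(\varepsilon-\omega u_j)|z_j|^2\big).$$
Since $\mathbb E_jz_j=0$, we have $\mathbb Ek_jz_j'V_j=\mathbb E(k_j-k)z_j'V_j=O(\omega d)$. Since $\mathbb E_ju_j=0$ and $k_j^2|z_j|^2=k^2\operatorname{tr}G_j^2+O_L(\sqrt d)$, we have $\mathbb Eu_jk_j^2|z_j|^2=O(d)$. Using (8) for the remaining term gives
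$$\mathbb Ek_j^2|z_j|^2=k^2v+O(\varepsilon d),\qquad \mathbb E|V|^2=k^2v+O(\varepsilon d).\tag{9}$$

**Step 4: third moments.** This step controls the terms that would vanish for symmetric data. Define
$$T(B)=\mathbb E[(Y_1'BY_1)Y_1],\qquad T_w=\mathbb E[(w'Y_1)Y_1Y_1'].$$
These are nonrandom linear maps of $B$ and $w$, which we also evaluate at random arguments. Condition A2 and the Cauchy–Schwarz inequality give $|w'T(B)|\le K_2|w|\,\|B\|_F$. Hence
$$|T(B)|\le K_2\|B\|_F,\qquad \|T_w\|_F\le K_2|w|.$$

For nonrandom $w$, (5) gives $w'(V-V_j)=O_L(\varepsilon|w|)$. Also,
$$\mathbb Ew'V=\varepsilon\sum_j\mathbb E(k_j-k)w'z_j=O(|w|).$$
By (M), both $w'V$ and $w'V_j$ are $O_L(|w|)$. In particular, $\|\mathbb EVV'\|\lesssim1$.

Each coordinate of $T(z_jz_j')-T(G_j^2)$ is a centered quadratic form in $Y_j$ whose matrix has Frobenius norm $O_L(1)$. Therefore $|T(z_jz_j')|=O_L(\sqrt d)$. Moreover, $|T(z_jV_j')|=|T_{V_j}G_jY_j|=O_L(\sqrt d)$. By (5),
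$$|T(G)-T(G_j)|=O_L(\omega\sqrt d),\qquad |T(VV')-T(V_jV_j')|=O_L(\varepsilon\sqrt d).$$
The vector form of (M) now gives
$$|T(G_j)-T(\mathbb EG)|=O_L(1),\qquad |T(V_jV_j')-T(\mathbb EVV')|=O_L(\sqrt d).$$
The nonrandom vectors $T(\mathbb EG)$ and $T(\mathbb EVV')$ have length $O(\sqrt d)$. We conclude that
$$\mathbb E_j[(r_j-\operatorname{tr}G_j)u_j]=T(G_j)'V_j=O_L(\sqrt d),\qquad \mathbb E_ju_j^3=T(V_jV_j')'V_j=O_L(d).\tag{10}$$

**Step 5: a linear representation.** Let $Z=\tau+(Q-k\tau)/k^2$. We claim that
$$\varepsilon^2\sum_jk_jr_j=k\tau+O_2(\varepsilon\sqrt d),\qquad Z=\tau+\frac\varepsilon k\sum_ju_j+O_2(\varepsilon\sqrt d).\tag{11}$$

Write $\bar r_j=r_j-\operatorname{tr}G_j$. Taylor's formula and (8) give
$$k_jr_j-k\tau=k^2\bar r_j+O_L(\iota),\qquad k_j-k=-\omega k^2\bar r_j+O_L(\omega\iota).$$
Deleting an observation $l\ne j$ changes $\bar r_j$ by $O_L(\omega d)$ and $u_j$ by $O_L(\varepsilon\sqrt d)$. Thus (L) gives $\sum_j\bar r_j=O_2(\sqrt{nd})$, which proves the first claim.

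Together with (10), (L) also gives $\sum_j\bar r_ju_j=O_2(\sqrt n\,d+n\sqrt d)$. Hence
$$\varepsilon\sum_j(k_j-k)u_j=O_2(\omega d+\omega\sqrt{nd})=O_2(\iota).$$
The second claim follows from (6).

By (6) and (8), we also have
$$Q-Q_j-\varepsilon^2k\tau=k(2\varepsilon u_j-\omega u_j^2)+O_L(\varepsilon^2\sqrt d)=O_L(\varepsilon\sqrt d).\tag{12}$$
Consequently $Q-k\tau=O_L(\sqrt d)$, by (M) and (11).

**Step 6: comparison of $|V|^2$ with $Z$.** We claim that
$$|V|^2/k^2-\theta Z=O_2(\varepsilon d+\kappa).\tag{13}$$
The mean is $O(\varepsilon d)$ by (9), (11) and $v=\theta\tau$. It remains to bound the standard deviation of $|V|^2-\theta Q$.

Replacing $\theta$ by $\theta_0$ costs $O(|\theta-\theta_0|\sqrt d)=O(\varepsilon d+\kappa)$. This follows from (4) if $d<n$, and from $\theta,\theta_0\lesssim1$ otherwise. By (5) and (6),
$$(|V|^2-\theta_0Q)-(|V_j|^2-\theta_0Q_j)=2\varepsilon k_jY_j'(G_j-\theta_0I)V_j+O_L(\varepsilon^2d).$$
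By (M), it suffices to show that $|(G_j-\theta_0I)V_j|=O_L(\varepsilon d+\kappa)$. This is immediate if $d\ge n$. If $d<n$, write
$$(G_j-\theta_0I)V_j=-\theta_0G_j^2\Big[a(M_j-I)S_j+\Big(\Gamma-\frac{\operatorname{tr}\Gamma}dI\Big)S_j\Big].$$
The first term in brackets is $O_L(\varepsilon d)$ by (1), and the second is $O_L(\kappa)$ by (M).

**Step 7: the remainders in Lemma 9.** Let $u_j^*$ be $u_j$ computed with $X_j^*$, and put
$$D_j=\frac\varepsilon k(u_j-u_j^*),\qquad \tilde\Delta_j=2D_j-\frac\omega k\big(u_j^2-(u_j^*)^2\big).$$
Both are $O_L(\varepsilon\sqrt d)$ and change sign when $X_j$ and $X_j^*$ are interchanged. By (11), $R_1=O_2(\varepsilon\sqrt d)$.

By (12), $\Delta_j=\tilde\Delta_j+O_L(\varepsilon^2\sqrt d)$. Replacing $\Delta_j$ by $\tilde\Delta_j$ in $R_2$ and $R_3$ therefore costs $O_L(\varepsilon d)$.

Let $\varphi_j$ be either $\mathbb E(D_j\tilde\Delta_j\mid X)$ or $\mathbb E(|D_j|\tilde\Delta_j\mid X)$. Then $\varphi_j=O_L(\varepsilon^2d)$. Deleting an observation $l\ne j$ changes $D_j$ and $\tilde\Delta_j$ by $O_L(\varepsilon^2\sqrt d)$, and hence changes $\varphi_j$ by $O_L(\varepsilon^3d)$. By (L),
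$$\sum_j(\varphi_j-\mathbb E_j\varphi_j)=O_2(\varepsilon d).$$
For the second choice of $\varphi_j$, antisymmetry gives $\mathbb E_j\varphi_j=0$. For the first, (7) and (10) give
$$\mathbb E_j\varphi_j=\frac{4\varepsilon^2|V_j|^2-2\varepsilon\omega\,\mathbb E_ju_j^3}{k^2}=\frac{4\varepsilon^2|V|^2}{k^2}+O_L(\varepsilon^3d).$$
With (13), we obtain $R_2=O_2(\varepsilon d+\kappa)$ and $R_3=O_2(\varepsilon d)$.

**Step 8: return to $W$.** The event $\omega|Q-k\tau|\le k/2$ has probability $1-O(\varepsilon^2)$. Since $1-\omega k\tau=k$, on this event $1-\omega Q\ge k/2$ and $W^\circ=Q/(1-\omega Q)$. Hence
$$0\le W^\circ-Z=\frac{\omega(Q-k\tau)^2}{k^2(1-\omega Q)}\le\eta_0:=\frac{2\omega(Q-k\tau)^2}{k^3}.$$
By (12), $[\![\eta_0]\!]\lesssim\omega d\lesssim\varepsilon\sqrt d$. Put $\bar\eta=\eta+\eta_0$. Then $Z-\bar\eta\le W\le Z+\bar\eta$ outside an event of probability $\pi+O(\varepsilon^2)$.

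Apply Lemma 9 to $Z\pm\bar\eta$, with the same $D_j$. The norm of $R_1$ increases by at most $[\![\bar\eta]\!]$. The Cauchy–Schwarz and Hölder inequalities give
$$\Big\|\sum_j|D_j|\,|\bar\eta-\bar\eta^{(j)}|\Big\|_{5/3}\le\Big\|\Big(\sum_jD_j^2\Big)^{1/2}\Big\|_{10}\,[\![\bar\eta]\!]\lesssim\sqrt d\,[\![\bar\eta]\!].$$
So the norms of $R_2$ and $R_3$ increase by $O(\sqrt d\,[\![\bar\eta]\!])$. Since $\theta\asymp1$ and $\nu\asymp d$,
$$d_K(Z\pm\bar\eta,\theta\chi^2_\nu)\lesssim\varepsilon+\kappa/d+[\![\eta]\!]/\sqrt d.$$
The two-sided bound on $W$ completes the proof. QED

*Proof of Remark 2(iii).* Take Gaussian data, $a=1$, $\Gamma=0$ and $n=Ld$, with a fixed integer $L\ge1/c_0$. Then $W^\circ$ has the law of $n\chi^2_d/\chi^2_{n-d}$, with independent numerator and denominator.

Thus $W^\circ/n$ is distributed as a smooth function of the mean of $d$ independent copies of $(\chi^2_1,\chi^2_{L-1})$. This vector has a density and all moments, so $(W^\circ-\tau)/\sqrt{2v}$ has a one-term Edgeworth expansion with remainder $o(d^{-1/2})$ (Bhattacharya and Ghosh, 1978).

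The delta method gives its skewness coefficient as $(1+1/L)\sqrt{8/\nu}$, whereas that of $\theta\chi^2_\nu$ is $\sqrt{8/\nu}$. The two expansions therefore differ at order $n^{-1/2}$. QED

### 6.3 Proofs for the Sampling Schemes

*Proof of Theorem 3.* We may assume that $m\le n^2$. Take $a=0$ and $\Gamma=I$, so that $\theta=1$, $\nu=d$ and $\kappa=0$.

Let $U_i=\sqrt n(\widehat\mu_i-\mu_i)/\sigma_i$ and $y_i=\widehat\sigma_i^2/\sigma_i^2$. Let $w$ be the unit vector proportional to $(1/\sigma_i)_i$, and put $\tilde U=U-(w'U)w$. The weighted least squares form of the Wald statistic gives
$$W^\circ=|\tilde U|^2,\qquad W=\sum_i\frac{\tilde U_i^2}{y_i}-\frac{(\sum_iw_i\tilde U_i/y_i)^2}{\sum_iw_i^2/y_i}.$$
Since $w'\tilde U=0$, the subtracted term is at most $\sum_i\tilde U_i^2(1-y_i)^2/y_i$, by the Cauchy–Schwarz inequality. Also, $1/y-1=(1-y)+(1-y)^2/y$. When $\min_iy_i\ge1/2$, it follows that
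$$|W-W^\circ|\le\Big|\sum_i\tilde U_i^2(1-y_i)\Big|+2\sum_i\tilde U_i^2(1-y_i)^2.$$

Here $U_i$ and $w'U$ are $O_L(1)$, and $1-y_i=O_L(\varepsilon)$. The exceptional event thus has probability $O(mn^{-3})$, and the second sum is $O_L(m/n)$.

In the first sum, replacing $\tilde U$ by $U$ costs $O_L(\varepsilon\sum_i|w_i|)=O_L(\varepsilon\sqrt m)$. The variables $U_i^2(1-y_i)$ are independent and $O_L(\varepsilon)$, and direct expansion shows that their means are $O(1/n)$. Hence $W-W^\circ$ is tame of order $\varepsilon\sqrt m+m/n$. Theorem 1(ii) and (P) give the bound.

In the Gaussian example, $W=\sum_iU_i^2/y_i-O_{\mathbb P}(1)$. The summands are independent, with mean $n/(n-3)$, variance tending to $2$, and eventually bounded fourth moments. For $m=n^2$, Lyapunov's theorem shows that $(W-d)/\sqrt{2d}$ converges in law to $\mathcal N(3/\sqrt2,1)$. QED

*Proof of Theorem 5.* (i) If $\rho\ge1/2$ or $d>c_0n$, then $\Gamma\succeq cI$. Otherwise $a\ge1/2$ and $d\le c_0n$. So A3 holds after enlarging $K$. Moreover, $\rho s^2\lesssim\gamma$ and $\rho s\lesssim\sqrt\gamma$, whence $\kappa\lesssim\rho s\sqrt m\lesssim\varepsilon d$. It remains to show that $W-W^\circ$ is tame of order $\varepsilon\sqrt m$.

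Let $x_j=X_j-\mu$, $\bar x=\widehat\mu-\mu$ and $E=n^{-1}\sum_j(x_jx_j'-\Sigma)$, so that $\widehat\Sigma_0=\Sigma+E-\bar x\bar x'$. Condition A4, (M), and (1) applied to $\Sigma^{-1/2}x_j$ give
$$|\bar x|^2=O_L(\gamma),\qquad |E\bar x|=O_L(\gamma),\qquad \operatorname{tr}[(\Sigma-bI)E]=O_L(s\sqrt\gamma),\qquad \widehat b-b=O_L((nm)^{-1/2}).$$
We have $|x_j|^4=m^2b^2+2mb(|x_j|^2-mb)+O_L(m)$ and $|x_j-\bar x|^2=|x_j|^2+O_L(1)$. The sample averages of $|x_j|^4$ and of $|x_j-\bar x|^4$ therefore both equal $m^2b^2+O_L(m)$.

In the expansion of $\|E\|_F^2$, the off-diagonal kernel is centered in each argument and is $O_L(m)$. Hence $\|E\|_F^2=m^2b^2/n+O_L(\gamma)$. Now use
$$\widehat\delta^2=\frac{\|\Sigma-bI+E-\bar x\bar x'\|_F^2}m-(\widehat b-b)^2,\qquad \widehat\beta^2=\frac{n^{-1}\sum_j|x_j-\bar x|^4-\|\widehat\Sigma_0\|_F^2}{mn}.$$
The preceding estimates give
$$\widehat\delta^2=\delta^2+O_L\big(s/\sqrt{nm}+1/n\big),\qquad \widehat\beta^2=\beta^2+O_L(1/n).$$
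Both errors are $O_L(\delta/\sqrt{nm})$. Distinguishing the cases $\widehat\delta^2\ge\delta^2/2$ and $\widehat\delta^2<\delta^2/2$, we obtain
$$|\widehat\rho-\rho|\le2\big(|\widehat\beta^2-\beta^2|+|\widehat\delta^2-\delta^2|\big)/\delta^2.$$
Thus $\widehat\rho-\rho$ is tame of order $1/(\delta\sqrt{nm})$.

Let $\Sigma^\circ=(1-\rho)\widehat\Sigma_0+\rho bI$. Outside an event of probability $O(\varepsilon)$, we have $\widehat b\ge b/2$, and both $A\widehat\Sigma A'$ and $A\Sigma^\circ A'$ dominate $cI$. For $d\le c_0n$, this follows from $M_0\succeq I/8$. For $d>c_0n$, it follows from $\widehat\rho\ge\rho/2\ge c$. The two matrices commute, and
$$\Sigma^\circ-\widehat\Sigma=(\widehat\rho-\rho)(\widehat\Sigma_0-bI)+\widehat\rho(b-\widehat b)I.\tag{14}$$
With $y=\sqrt nA\bar x$, it follows that, outside this event,
$$|W-W^\circ|\lesssim|\widehat\rho-\rho|\,|y|\,|A(\widehat\Sigma_0-bI)A'y|+|\widehat b-b|\,|y|^2.$$
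By (M) and (1), $|y|=O_L(\sqrt m)$ and
$$|A(\widehat\Sigma_0-bI)A'y|=O_L(s\sqrt m+\varepsilon m)=O_L(\delta\sqrt m).$$
This proves the required tameness.

(ii) Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Omega$, and let $e$ be as in (iv). Then
$$\sum_i(\lambda_i-b)^2\le ms^2,\qquad \Big|\sum_i(b-\lambda_i)\Big|=|e'\Sigma e-b|\le s\sqrt m.$$
We have $\Phi(d)=\sum_i(1+\xi_i)^{-1}$, where $1+\xi_i\ge c$ and
$$\xi_i=\rho\Big(\frac b{\lambda_i}-1\Big)-\frac{a^2d/n}{1+ad/n}.\tag{15}$$
Using $b/\lambda-1=(b-\lambda)/b+(b-\lambda)^2/(b\lambda)$, we find
$$\sum_i\xi_i^2\lesssim m\gamma,\qquad \Big|\sum_i\xi_i\Big|\lesssim\sqrt{m\gamma}+m\gamma.$$
Lemma 11 then gives $|\tau-d|\lesssim\sqrt{m\gamma}+m\gamma$.

The eigenvalues of $\bar G^{-1}$ are $1+\xi_i+O(\gamma)$, so $\|\bar G-I\|_F^2\lesssim m\gamma$. The identity
$$(\theta-1)\tau-(\tau-d)=(v-\operatorname{tr}\bar G^2)+\|\bar G-I\|_F^2\tag{16}$$
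now gives $|\theta-1|\lesssim\gamma+|\tau-d|/d$. Hence $\mathcal B\lesssim\sqrt\gamma+m^{3/2}/n$, and (i) applies.

(iii) Since $\Phi'(t)=O(\gamma)$ for $t\asymp d$, when $\gamma\to0$ we have
$$\tau-d=(\Phi(d)-d)(1+O(\gamma)).\tag{17}$$
Here $\rho=\gamma b^2/s^2+O(\gamma^2)$ and $\xi_i=O(\gamma)$. Eigenvalue interlacing gives $\sum_i\lambda_i^{-1}=\operatorname{tr}\Sigma^{-1}+O(1)$. By (15),
$$\Phi(d)-d=-\sum_i\xi_i+O(m\gamma^2)=Jm\gamma+O(\gamma+m\gamma^2).$$
This proves the expansion. Under the additional conditions, $\mathcal B\asymp m^{3/2}/n\gg\varepsilon$, and (i) applies.

(iv) Put $h=m/\sqrt n$, which tends to zero. Then $\Omega=I$, $b=1+h/m$, $s^2\sim\gamma$ and $\rho\to1/2$. Since $m\gamma=h^2$, (15) and (17) give $\tau-d\sim-h/2$. Hence $\mathcal B\asymp\sqrt{m/n}\gg\varepsilon$.

(v) The right side of (16) is at least $v-\operatorname{tr}\bar G^2\gtrsim a^2d^2/n$, and the left side is $O(d\mathcal B)$. Thus $\mathcal B\gtrsim a^2d/n$. Under the stated conditions, both $a=s^2/\delta^2$ and $d/n$ are bounded below. QED

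*Proof of Theorem 7.* As in Step 1, we may assume that $\nu\ge11/2$, and we make the same negligible modification of $\Gamma$. Recall that $d\lesssim n$, so $\|M\|_F=O_L(\sqrt d)$ by (M). Put
$$N=GM,\qquad N_j=G_jM_j,\qquad p_l=\operatorname{tr}N^l,\qquad \bar p=k^4v+k^2\tau^2/n.$$

First, we show that
$$[\![p_1-k\tau]\!]\lesssim\varepsilon\sqrt d,\qquad [\![p_2-\bar p]\!]\lesssim\varepsilon d.\tag{18}$$
From (5), $N-N_j=k_jz_jz_j'\Gamma/n$. Therefore
$$p_1=\operatorname{tr}N_j+\frac kn\operatorname{tr}G_j\Gamma G_j+O_L(\sqrt d/n),\qquad p_2=\operatorname{tr}N_j^2+O_L(d/n).$$
For the second relation we used $\|N_j\|_F=O_L(\sqrt d)$, which gives $z_j'\Gamma N_jz_j=O_L(d)$. By (M), only the means remain to be checked.

The mean of $p_1=\varepsilon^2\sum_jk_jr_j$ is given by (11). For $p_2$, (5), (7) and (8) give
$$\mathbb Ep_2=\mathbb Ek_j^2\big(z_j'M_jz_j+r_j^2/n\big)=k^2\,\mathbb E\operatorname{tr}G^2M+k^2\tau^2/n+O(\varepsilon d).$$
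Since $\operatorname{tr}G^2M=\varepsilon^2\sum_jk_j^2|z_j|^2$, (9) completes the proof of (18).

Second, we compare $\widehat p_l$ with $p_l$. Let
$$\widehat H=\Omega^{1/2}(A\widehat\Sigma A')^{-1}\Omega^{1/2},\qquad H=(aM_0+\Gamma)^{-1}.$$
Then $\widehat p_l=\operatorname{tr}[(\widehat HM_0)^l]$. Outside the exceptional event in the proof of Theorem 5(i), the matrices $\widehat H$, $H$ and $G$ have bounded norms. By (14) and $\|\widehat\Sigma_0-bI\|_F=O_L(\delta\sqrt m)$, the variable $\|\widehat H-H\|_F$ is tame of order $\varepsilon$.

The resolvent identity gives $HM_0-N=-GSS'H\Gamma/n$. Outside the same event,
$$\|\widehat HM_0-N\|_*\le\|\widehat H-H\|_F\|M_0\|_F+C|S|^2/n,$$
and the right side is tame of order $\varepsilon\sqrt d$. Thus $\widehat p_1-p_1$ and $\widehat p_2-p_2$ are tame of orders $\varepsilon\sqrt d$ and $\varepsilon d$.

Third, put
$$\zeta=\frac{|\widehat p_1-k\tau|}{\sqrt d}+\frac{|\widehat p_2-\bar p|}d+\frac{d^{3/2}}n|\widehat\rho-\rho|.$$
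The last term is tame of order $\varepsilon$, because $\delta\gtrsim\sqrt\gamma$. By (18) and (P), there is a statistic $\eta_1\ge0$ with $[\![\eta_1]\!]\lesssim\varepsilon$ such that $\zeta\le\eta_1$ outside an event of probability $O(\varepsilon)$. In particular, $\zeta$ exceeds any fixed positive constant with probability $O(\varepsilon)$.

Recall that $k=1-ak\tau/n$. When $\zeta$ is small, the definitions give
$$|\widehat k-k|\lesssim\zeta/\sqrt d,\qquad |\widehat\tau-\tau|\lesssim\sqrt d\,\zeta,\qquad |\widehat v-v|\lesssim d\zeta.$$
By Lemma 10, the fitted law is then within $C\zeta$ of $\theta\chi^2_\nu$.

Let $q$ be the $(1-\alpha)$-quantile of $\theta\chi^2_\nu$. The density of this law is at least $c_\alpha/\sqrt d$ between its quantiles of orders $(1-\alpha)/2$ and $1-\alpha/2$. Hence $|\widehat q-q|\le C_\alpha\sqrt d\,\zeta$ when $\zeta$ is small. Theorem 1(ii), applied to the statistic $W-\widehat q+q$, now gives
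$$d_K(W-\widehat q+q,\theta\chi^2_\nu)\le C_\alpha\varepsilon.$$
Evaluating the two distribution functions at $q$ proves the theorem. QED

*Proof of Corollary 8.* Suppose that every optimal alternative has a smaller sample mean than every suboptimal one. Then an optimal alternative can be removed only if the procedure reaches $\mathcal M^\star$ and rejects there. By Theorem 7, this has probability at most $\alpha+C_\alpha n^{-1/2}$. QED

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer.

Bhattacharya, R. N. and Ghosh, J. K. (1978). "On the validity of the formal Edgeworth expansion", *The Annals of Statistics*, Vol. 6, pp. 434–451.

Burkholder, D. L. (1988). "Sharp inequalities for martingales and stochastic integrals", *Astérisque*, Vol. 157–158, pp. 75–94.

Chen, L. H. Y. and Shao, Q.-M. (2007). "Normal approximation for nonlinear statistics using a concentration inequality approach", *Bernoulli*, Vol. 13, pp. 581–599.

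Chen, L. S., Paul, D., Prentice, R. L., and Wang, P. (2011). "A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies", *Journal of the American Statistical Association*, Vol. 106, pp. 1345–1360.

Döbler, C. and Peccati, G. (2018). "The Gamma Stein equation and noncentral de Jong theorems", *Bernoulli*, Vol. 24, pp. 3384–3421.

Fujikoshi, Y. (1997). "An asymptotic expansion for the distribution of Hotelling's $T^2$-statistic under nonnormality", *Journal of Multivariate Analysis*, Vol. 61, pp. 187–193.

Götze, F. and Zaitsev, A. Yu. (2014). "Explicit rates of approximation in the CLT for quadratic forms", *The Annals of Probability*, Vol. 42, pp. 354–397.

Hansen, P. R., Lunde, A., and Nason, J. M. (2011). "The Model Confidence Set", *Econometrica*, Vol. 79, pp. 453–497.

Ledoit, O. and Wolf, M. (2004). "A well-conditioned estimator for large-dimensional covariance matrices", *Journal of Multivariate Analysis*, Vol. 88, pp. 365–411.

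Li, H., Aue, A., Paul, D., Peng, J., and Wang, P. (2020). "An adaptable generalization of Hotelling's $T^2$ test in high dimension", *The Annals of Statistics*, Vol. 48, pp. 1815–1847.

Li, Y., Pan, G., and Zhou, W. (2026). "When is Hotelling's $T^2$ asymptotically $F$-distributed?", arXiv:2610.12903.

Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). "Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method", arXiv:2611.08074.

Martinoli, M., Seri, R., and Tonati, S. (2026). "Confidence Sets for the Sample Average Approximation of Stochastic Discrete Optimization Problems", LEM Working Paper 2026/09, Scuola Superiore Sant'Anna.

Oliveira, R. I. (2016). "The lower tail of random quadratic forms with applications to ordinary least squares", *Probability Theory and Related Fields*, Vol. 166, pp. 1175–1194.

Pan, G. M. and Zhou, W. (2011). "Central limit theorem for Hotelling's $T^2$ statistic under large dimension", *The Annals of Applied Probability*, Vol. 21, pp. 1860–1910.

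Robinson, B. D. and Latimer, V. (2025). "Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions", arXiv:2502.02006.

Satterthwaite, F. E. (1946). "An approximate distribution of estimates of variance components", *Biometrics Bulletin*, Vol. 2, pp. 110–114.

Shao, Q.-M. and Zhang, Z.-S. (2019). "Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs", *The Annals of Probability*, Vol. 47, pp. 61–108.

Zhang, Z.-S. (2022). "Berry–Esseen bounds for generalized $U$-statistics", *Electronic Journal of Probability*, Vol. 27.

Zhilova, M. (2026). "Sharp Berry–Esseen inequalities over ellipsoids", arXiv:2612.00195.
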